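\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\dd}{\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\title{Minimax Rates for Semiparametric Spatial Point Processes with Singular Covariate Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The efficiency theory for semiparametric spatial point processes assumes that the covariate maps push area forward to a measure with a density. In the plane this fails once there are more than a few covariates, and the information for the target parameter can then be zero in every window. We ask how well the target parameter can still be estimated. For a log-linear intensity and Mat\'ern-type covariates, we determine the minimax risk conditional on the maps, for every number $q$ of nuisance covariates, nuisance smoothness $\beta$, window size and intensity level. The bounds match up to constants, except in four boundary cases where they match up to logarithms. There are five regimes. With about $n$ points and $\beta>1$, the rate is never slower than $n^{-(\beta-1)/(2\beta)}$, and this dimension-free rate is optimal for all large $q$. In a fixed window there is a smoothness threshold for consistency. As the intensity grows, the risk can stall over a polynomially long range and then fall again. For smooth maps in a fixed window, the rate is set by the self-intersections of the covariate surface.
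\end{abstract}

\section{Introduction}

\subsection{Background and motivation}
A common task in the analysis of spatial point patterns is to measure the effect of one mapped covariate while adjusting flexibly for several others. \citet{lin} formalized this task through semiparametric spatial point processes. In their leading example, the log-intensity at location $u$ is $\theta y_u+\eta(z_u)$, where $y_u$ is the target covariate, $z_u\in\R^q$ collects the nuisance covariates, and $\eta$ is an unknown function. They derived an efficiency bound for $\theta$ and a cross-fitted estimator that attains it. Both the bound and their kernel estimator of $\eta$ rest on the density of the push-forward of area under $u\mapsto(y_u,z_u)$ (their Definition~1).

The window, however, has only two dimensions. For Lipschitz maps the density cannot exist with more than two covariates, and the groundwater analysis of \citet{lin} reports eight. Rough maps only postpone the problem. With enough nuisance covariates, $z_u$ determines $y_u$, and nothing separates $\theta$ from $\eta$ except the smoothness of $\eta$. This raises the question that we study: \emph{how accurately can $\theta$ be estimated from the covariate maps that are actually observed?}

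Three lines of work are close to this question. For independently sampled covariates, \citet{armstrong} showed that root-$n$ inference conditional on the design requires $q/2$ derivatives; see also \citet{robins09} and \citet{wang}. There, each observation adds a design point. In a spatial point process the design is a continuum, and it need not grow with the number of events. Second, the literature on spatial confounding identifies a slope from the fine-scale variation of the exposure (e.g., \citealp{datta,huang}). Its nuisance is a function of location, whereas $\eta(z_u)$, viewed as a function of location, is in general as rough as $y_u$ however smooth $\eta$ may be. Third, the critical dimensions for occupation densities and for double points of Gaussian fields are classical \citep{pitt,geman,talagrand}, and the codimension of a fractional Brownian path governs the Wasserstein rate of its occupation measure in high dimension \citep{huesmann}. None of these works gives the minimax rate for $\theta$.

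\subsection{Our Contributions}
Our main contribution is the minimax rate for rough covariate maps, as a joint function of the window area and the intensity level (Theorem~\ref{thm:main}). It covers expanding windows, fixed windows and everything between, for all $q$ and $\beta$. Its consequences include an optimal rate that does not depend on $q$, a consistency threshold in a fixed window, and a plateau over which additional points do not improve the rate. Our second contribution is a pair of bounds that hold for arbitrary deterministic maps. The lower bound is expressed through the locations where $z$ nearly repeats itself but $y$ does not. The upper bound comes from an estimator that compares the pattern at such locations and uses no cross-fitting. Third, we apply the same two bounds to smooth maps, which behave very differently.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:lower} gives the lower bound and Section~\ref{sec:estimator} the estimator. Section~\ref{sec:rates} presents the rates, and Section~\ref{sec:discussion} lists what remains open. All proofs are in the Supplementary Material.

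\section{Point Processes with Singular Covariate Maps}\label{sec:model}
Let $A=[0,T]^2$ be a window of area $N=T^2\geq1$. The covariate maps $y:A\to[-1,1]$ and $z:A\to\R^q$ are continuous and are observed on all of $A$. The pattern $X$ is a Poisson process on $A$ with intensity
\begin{equation}\label{eq:model}
\lambda(u;\theta,\eta)=\rho\exp\{\theta y_u+\eta(z_u)\},\qquad \theta\in\Theta,\quad \|\eta\|_\beta\leq L.
\end{equation}
Here $\Theta$ is a compact interval of positive length, $\beta,L>0$, and $\rho\geq1$ is a known intensity level. The expected number of points is of order
$$n=\rho N.$$
With $\ell=\lceil\beta\rceil-1$, the H\"older norm $\|\eta\|_\beta$ is the sum of the supremum norms on $\R^q$ of the derivatives of order at most $\ell$ and the $(\beta-\ell)$-H\"older seminorms of those of order $\ell$. Distances $|\cdot|$ are taken in the maximum norm, and $\osc_Qf=\sup_{u,v\in Q}|f_u-f_v|$.

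As in \citet{lin}, inference treats the maps as fixed. Our object of study is the minimax risk
$$R=\inf_{\hat\theta}\ \sup_{\theta\in\Theta,\ \|\eta\|_\beta\leq L}\big\{E_{\theta,\eta}(\hat\theta-\theta)^2\big\}^{1/2},$$
where the expectation is over $X$ only. Thus $R$ depends on the maps, and so may the least favorable $\eta$. We evaluate $R$ for typical maps drawn from the following model.

\begin{assumption}[Rough covariate maps]\label{ass:rough}\hfill
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} (Mat\'ern-type fields) The $q$ coordinates of $z$ and a further field $\xi$ are independent, continuous, centered, stationary Gaussian fields on $\R^2$. For some $H\in(0,1)$, their spectral densities lie between two positive multiples of $x\mapsto(1+|x|^2)^{-1-H}$.
\item\label{A2} (Target covariate) $y_u=\varphi(\xi_u,z_u)$ for a Lipschitz function $\varphi$ with $|\varphi|\leq1$. For every $K$, the ratio $\{\varphi(t',x)-\varphi(t,x)\}/(t'-t)$ has a positive lower bound over $-K\leq t<t'\leq K$ and $x\in\R^q$.
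\end{enumerate}
\end{assumption}

\begin{example}[Mat\'ern Covariates]
Condition \ref{A1} holds for Mat\'ern fields of smoothness $H$, and $H=1/2$ is the exponential covariance. Condition \ref{A2} holds for $y_u=\{\tanh\xi_u+f(z_u)\}/2$ with any Lipschitz $f$ such that $|f|\leq1$, so the target and nuisance covariates may be dependent.
\end{example}

Three numbers describe the geometry:
$$D=2/H,\qquad c_1=q-D,\qquad c_2=q-2D.$$
The covariates vary by about $h$ over a square of area $h^D$. For large $q$, the set $z(A)$ therefore has dimension $D$ and codimension $c_1$. The sign of $c_2$ decides whether this set meets itself.

\begin{proposition}[Vanishing Information]\label{prop:zero}
Suppose Assumption~\ref{ass:rough} holds and $q>D$. Almost surely, the push-forward of area on $A$ under $u\mapsto(y_u,z_u)$ is singular, and for all $\theta$ and $\eta$,
$$\inf_\nu\int_A\lambda(u;\theta,\eta)\{y_u+\nu(z_u)\}^2\,\dd u=0,$$
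where $\nu$ ranges over bounded smooth functions.
\end{proposition}

\noindent The integral is the sensitivity of a parametric submodel in \citet{lin}. The supremum of the Cram\'er--Rao bounds is thus infinite in every window.

\section{Minimax Lower Bound for Given Maps}\label{sec:lower}
Information about $\theta$ comes from pairs of locations with similar nuisance covariates and different target covariates. Let $\mathcal D=\{1,1/2,1/4,\ldots\}$.

\begin{definition}[Collision Sets]
For $h,a\in\mathcal D$, let
$$B(h,a)=\{u\in A:\ |z_u-z_v|\leq2h\text{ and }|y_u-y_v|>a\text{ for some }v\in A\},$$
let $|B(h,a)|$ be its area, and let
$$\Sigma=\sum_{h,a\in\mathcal D}a\min\big\{h^{-\beta},\ (\rho|B(h,a)|)^{1/2}\big\}.$$
\end{definition}

Informally, a comparison of such locations has bias $h^\beta/a$ and standard error $a^{-1}(\rho|B(h,a)|)^{-1/2}$. Each summand is the reciprocal of the larger of the two. No estimator can be much more precise than all of these comparisons together.

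\begin{theorem}[Lower Bound]\label{thm:lower}
For any continuous maps with $|y|\leq1$,
$$R\geq C^{-1}\max\{n^{-1/2},\ (1+\Sigma)^{-1}\},$$
where $C$ depends only on $q,\beta,L$ and $\Theta$.
\end{theorem}

\noindent The reduction to two hypotheses is the modulus of continuity argument of \citet{donoho}. The work lies in constructing a smooth function of $z$ that imitates $y$ at all scales at once.

\section{Estimation by Matched Squares}\label{sec:estimator}

\begin{definition}[Matched Design]\label{def:design}
A matched design with resolution $h\leq1$, contrast $\sigma>0$ and constant $K$ consists of $2M$ non-overlapping squares $Q_1^\pm,\ldots,Q_M^\pm\subset A$ of common area $\upsilon$, points $x_1,\ldots,x_M\in\R^q$, and a weight function $w$, such that:
\begin{enumerate}[label=(M\arabic*)]
\item\label{M1} $|w|\leq K/\upsilon$, and $\big|\int_{Q_i^\pm}w(u)b(z_u)\,\dd u-b(x_i)\big|\leq Kh^\beta\|b\|_\beta$ for every function $b$;
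\item\label{M2} $\osc_{Q_i^\pm}y\leq Kh$, and the value of $y$ at the center of $Q_i^+$ exceeds its value at the center of $Q_i^-$ by at least $\sigma$.
\end{enumerate}
\end{definition}

The estimator has three steps.

\medskip\noindent\textit{Step 1 (Matching).} Choose a matched design, using the maps but not $X$.

\medskip\noindent\textit{Step 2 (Estimating function).} For $\theta\in\Theta$, compute
$$U(\theta)=\frac1{\rho M}\sum_{i=1}^M\Big\{\sum_{u\in X\cap Q_i^+}w(u)e^{-\theta y_u}-\sum_{u\in X\cap Q_i^-}w(u)e^{-\theta y_u}\Big\}.$$

\noindent\textit{Step 3 (Estimation).} Return a minimizer $\hat\theta$ of $|U|$ over $\Theta$.

\medskip
At the true $\theta$, both inner sums estimate $\rho\exp\{\eta(x_i)\}$, so the nuisance effect cancels. Since $U$ is linear in $X$, the cancellation holds in expectation even when most squares are empty.

\begin{theorem}[Risk of the Estimator]\label{thm:upper}
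There is a constant $C_K$, depending only on $K,q,\beta,L$ and $\Theta$, such that every matched design with $\sigma\geq C_Kh$ satisfies
$$\sup_{\theta,\eta}\big\{E_{\theta,\eta}(\hat\theta-\theta)^2\big\}^{1/2}\leq \frac{C_K}{\sigma}\big\{h^\beta+(\rho M\upsilon)^{-1/2}\big\}.$$
\end{theorem}

\begin{remark}[Step 1 and roughness]
Estimators built on close pairs are familiar for independent data (e.g., \citealp{robins08}), but two points alone cannot exploit more than one derivative. Two squares can. The image of a small square under a rough map typically determines all polynomials of degree $\ell$ on a ball of $\R^q$, even though that image has no volume (Lemma~\ref{lem:regular}). Local polynomial weights then satisfy \ref{M1} for every $\beta$, and Step~1 becomes a maximum matching problem on a grid of squares.
\end{remark}

\begin{remark}[Non-Poisson patterns]
The proof of Theorem~\ref{thm:upper} uses only the intensity \eqref{eq:model} and the bound $\var\{\sum_{u\in X}f(u)\}\leq C\rho\int f^2$. This bound holds whenever the pair correlation function $g$ satisfies $\rho\sup_u\int|g(u,v)-1|\,\dd v\leq C'$. All rates below therefore hold over this larger class of processes, with constants that also depend on $C'$.
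\end{remark}

\section{Minimax Rates}\label{sec:rates}

\subsection{Rough covariate maps}
If $q\leq D$, put $r=n^{-1/2}$. If $q>D$, put $h_\rho=\rho^{-1/(2\beta+D)}$ and $r=\min\{r_1,r_2,r_3\}$, where
\begin{align*}
r_1&=\max\big\{n^{-1/2},\ (nN)^{-\beta/(2\beta+c_1)},\ N^{-2\beta/c_2}\big\},\\
r_2&=h_\rho^{\beta}\,\max\big\{1,\ (Nh_\rho^{c_2})^{-1/c_1}\big\},\\
r_3&=n^{-(\beta-1)/(2\beta)}.
\end{align*}
The last entry of $r_1$ is omitted when $c_2\leq0$. We call the parameters \emph{critical} if $q\in\{D,2D\}$, or if $q>D$ and either $\beta c_1=c_2$ or $\beta(c_1-2)=c_1$.

\begin{theorem}[Minimax Rate]\label{thm:main}
Suppose Assumption~\ref{ass:rough} holds and the parameters are not critical. For every $\epsilon>0$ there is a constant $C$ such that, for all $N\geq1$ and $\rho\geq1$,
$$C^{-1}r\leq R\leq Cr$$
with probability at least $1-\epsilon$ over the maps. The upper bound is attained by the estimator of Section~\ref{sec:estimator}. For critical parameters, the same holds with $C\{\log(3n)\}^C$ in place of $C$.
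\end{theorem}

The five regimes correspond to five kinds of design. The rate $r_1$ comes from matching distant locations. Its three entries apply when a fixed share of the window can be matched, when only a vanishing share can, and when the supply of distant matches is exhausted. The rate $r_2$ comes from a few exceptional pairs of nearby locations, between which $z$ makes an almost closed loop. The rate $r_3$ comes from matching neighboring squares throughout the window.

The corollaries follow by evaluating $r$. We write $R\asymp r$ for the conclusion of Theorem~\ref{thm:main}, including the logarithmic factors in critical cases. For $q>2D$, let $\beta_0=(q-2D)/(q-D)$.

\begin{corollary}[Fixed Window]\label{cor:fixed}
If $N$ is fixed and $\rho\to\infty$, then $R\asymp n^{-\gamma}$ with
$$\gamma=\begin{cases}
\frac12,&q\leq D,\\[3pt]
\max\big\{\frac{\beta}{2\beta+q-D},\ \frac{\beta-1}{2\beta}\big\},&D<q\leq2D,\\[3pt]
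\max\big\{0,\ \frac{\beta-\beta_0}{2\beta+D},\ \frac{\beta-1}{2\beta}\big\},&q>2D.
\end{cases}$$
In particular, for $q>2D$, uniformly consistent estimation is possible if $\beta>\beta_0$ and impossible if $\beta<\beta_0$.
\end{corollary}

\begin{corollary}[Expanding Window]\label{cor:expanding}
If $q>D$, $\rho$ is fixed and $N\to\infty$, then $R\asymp n^{-\gamma}$ with
$$\gamma=\min\Big[\frac12,\ \max\Big\{\frac{2\beta}{2\beta+q-D},\ \frac{\beta-1}{2\beta}\Big\}\Big].$$
\end{corollary}

For $\beta>1$, the exponent therefore stops deteriorating once $q$ is large. Take exponential covariances and $\beta=2$. In a fixed window, $\gamma$ is $1/2$ for $q\leq4$, then $2/q$ up to $q=8$, and $1/4$ for every larger $q$. In an expanding window, $\gamma$ is $1/2$ for $q\leq8$, then $4/q$ up to $q=16$, and again $1/4$ thereafter. For every $q\geq5$, these rates are attained although the information in Proposition~\ref{prop:zero} is zero.

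\begin{corollary}[Plateau]
Let $q>2D$, $\beta_0<\beta\leq1$ and $\rho=N^\kappa$ with $N\to\infty$. Put
$$\kappa_1=\frac{2(2\beta+D)}{q-2D},\qquad \kappa_2=\kappa_1\,\frac{\beta-\beta_0/2}{\beta-\beta_0}>\kappa_1 .$$
Then $R\asymp N^{-2\beta/(q-2D)}$ for every $\kappa\in[\kappa_1,\kappa_2]$. The risk is of larger order for $\kappa<\kappa_1$ and of smaller order for $\kappa>\kappa_2$.
\end{corollary}

\noindent On the plateau, bias limits the best distant match, and the pattern is not yet dense enough for the nearby matches to do better.

\subsection{Smooth covariate maps}
A \emph{double point} of $z$ is a pair $u\neq v$ in $A$ with $z_u=z_v$.

\begin{assumption}[Smooth covariate maps]\label{ass:smooth}\hfill
\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} (Immersion) The maps $y$ and $z$ are infinitely differentiable on a neighborhood of $A$, and the derivative of $z$ has rank two on $A$.
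\item\label{B2} (Transversality) The derivative of $(u,v)\mapsto z_u-z_v$ has rank $q$ at every double point.
\end{enumerate}
\end{assumption}

\noindent For $q\geq4$, Whitney's theorems show that a generic smooth $z$ satisfies both rank conditions \citep{gg}. For $q=3$, the conditions exclude pinch points and tangencies.

\begin{theorem}[Smooth Maps in a Fixed Window]\label{thm:smooth}
Fix $A$ and maps satisfying Assumption~\ref{ass:smooth}, and let $\rho\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item If $q\in\{3,4\}$ and $y_u\neq y_v$ at some double point with $u,v$ interior to $A$, then $R$ is of exact order $n^{-\beta/(2\beta+q-2)}$.
\item If $q\geq5$, then $R$ is bounded away from zero for every $\beta$.
\end{enumerate}
\end{theorem}

\noindent The rates in (i) are those for estimating a planar function averaged along a curve or evaluated at a point \citep{chengao}. Here the curve or point is where the covariate surface crosses itself. Part (ii) shows that the dimension-free rate in Corollary~\ref{cor:fixed} is due to roughness.

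\section{Discussion}\label{sec:discussion}
When the push-forward of area is singular, the accuracy of covariate adjustment depends on how closely, and at what distances, the nuisance maps repeat themselves. Enlarging the window creates new repetitions, while raising the intensity only measures the existing ones more precisely. This is why the rate depends on $N$ and $\rho$ separately.

The results have limits. They concern a scalar target covariate and the log link. The exact logarithmic factors in the critical cases are not determined. The constants depend on $q$ even where the exponent does not, and the design is tuned using $\beta$ and $H$. Finally, the upper bounds use the maps at fine scales. The contrast between Corollary~\ref{cor:fixed} and Theorem~\ref{thm:smooth} suggests that the resolution of a raster matters for the rate, and we leave that case open.

\newpage
\appendix
\begin{center}\Large\textbf{Supplementary Material}\end{center}

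Section~\ref{app:main} proves the main results, using the four lemmas on Gaussian fields in Section~\ref{app:aux}. Constants $C$ may change from line to line. They never depend on $N$, $\rho$ or the scales $h,s,a,t$.

\section{Proof of Main Theorems}\label{app:main}

\subsection{Proof of the Lower Bound (Theorem~\ref{thm:lower})}
Steps 1 and 2 show that if $\Sigma<\infty$, there is a function $f$ with
\begin{equation}\label{eq:f}
\|f\|_\beta+\rho^{1/2}\|y-f\circ z\|_{L^2(A)}\leq C(1+\Sigma).
\end{equation}
Step 3 converts this into a risk bound.

\textit{Step 1:} Let $\psi\geq0$ be smooth and supported in $(-1,1)^q$, with $\sum_{x\in\mathbb Z^q}\psi(\cdot-x)=1$. For $h\in\mathcal D$ and $x\in h\mathbb Z^q$, put $\psi_{h,x}=\psi\{(\cdot-x)/h\}$. Put $Y(x)=y_v$, where $v\in A$ minimizes $|z_v-x|$. Define
$$m_h=\sum_{x\in h\mathbb Z^q}Y(x)\psi_{h,x},\qquad O_h(u)=\max\{|y_v-y_u|:v\in A,\ |z_v-z_u|\leq2h\},$$
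so that $B(h,a)=\{O_h>a\}$ and $O_h\leq2$. If $\psi_{h,x}(z_u)\neq0$, the minimizer $v$ satisfies $|z_v-z_u|\leq2h$, and so $|Y(x)-y_u|\leq O_h(u)$. Hence $|m_h(z_u)-y_u|\leq O_h(u)$. For the same reason, in the expansion
\begin{equation}\label{eq:telescope}
m_{h/2}-m_h=\sum_{x,x'}\{Y(x')-Y(x)\}\,\psi_{h,x}\,\psi_{h/2,x'},
\end{equation}
every term that is nonzero at $z_u$ has a coefficient of absolute value at most $2O_h(u)$.

\textit{Step 2:} Write $\Sigma=\sum_h\Sigma_h$, where $\Sigma_h$ is the sum over $a$. Let $a_h$ be the largest $a\in\mathcal D$ with $\rho|B(h,a)|>h^{-2\beta}$, and let $a_h=0$ if there is none. Let $f_h$ be the sum in \eqref{eq:telescope} with each coefficient truncated to $[-4a_h,4a_h]$. Only boundedly many terms are nonzero at any point, so
$$\|f_h\|_\beta\leq Ca_hh^{-\beta}\leq C\Sigma_h.$$
The truncation has no effect at $z_u$ unless $O_h(u)>2a_h$. In that case $O_h(u)\in(a,2a]$ for some $a\in\mathcal D$ with $a>a_h$. Therefore
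$$|(m_{h/2}-m_h-f_h)(z_u)|\leq 2O_h(u)1\{O_h(u)>2a_h\}\leq4\sum_{a>a_h}a\,1_{B(h,a)}(u).$$
By the definition of $a_h$, the right side has $L^2(A)$ norm at most $4\rho^{-1/2}\Sigma_h$.

Once $h^{-2\beta}\geq n$, we have $a_h=0$. Then $f_h=0$, and the last display gives $\|O_h\|_{L^2(A)}\leq2\rho^{-1/2}\Sigma_h$, which tends to zero. Thus
\begin{equation}\label{eq:conv}
m_h\circ z\to y\quad\text{in }L^2(A)\text{ as }h\to0.
\end{equation}
Since $\|m_1\|_\beta\leq C$, telescoping shows that $f=m_1+\sum_hf_h$ satisfies \eqref{eq:f}.

\textit{Step 3:} Let $\theta_0$ be the left endpoint of $\Theta$, and let $\Delta=\Delta_0/(1+\Sigma)$ for a small constant $\Delta_0$. By \eqref{eq:f}, both $(\theta_0,0)$ and $(\theta_0+\Delta,-\Delta f)$ belong to the model. Their log-intensities differ by the uniformly bounded function $\chi=\Delta(y-f\circ z)$. The Kullback--Leibler divergence between the two Poisson laws is
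$$\int_A\lambda(u;\theta_0,0)(e^{\chi_u}-1-\chi_u)\,\dd u\leq C\rho\int_A\chi_u^2\,\dd u\leq C\Delta_0^2.$$
Le Cam's two-point bound \citep[Chapter~2]{tsybakov} gives $R\geq\Delta/C$. The same argument with $f=0$ and $\Delta=\Delta_0n^{-1/2}$ gives $R\geq n^{-1/2}/C$, whether or not $\Sigma$ is finite. \qed

\subsection{Proof of the Risk Bound (Theorem~\ref{thm:upper})}
Let $(\theta^*,\eta^*)$ be the true parameters, and put $b=e^{\eta^*}$ and $t=\theta^*-\theta$. Then $\|b\|_\beta\leq C$ and $b\geq e^{-L}$. Let $y_i^\pm$ be the value of $y$ at the center of $Q_i^\pm$. Constants in this proof may depend on $K$. By \ref{M1} and \ref{M2},
$$\int_{Q_i^\pm}w(u)e^{ty_u}b(z_u)\,\dd u=e^{ty_i^\pm}b(x_i)+O(h^\beta+|t|h).$$
Campbell's formula then gives
$$\bar U(\theta):=EU(\theta)=\frac1M\sum_{i=1}^Mb(x_i)\big(e^{ty_i^+}-e^{ty_i^-}\big)+O(h^\beta+|t|h).$$
Every summand has the sign of $t$ and absolute value at least $\sigma|t|/C$. If $\sigma/h$ is large enough, it follows that
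$$|\bar U(\theta)|\geq\sigma|\theta-\theta^*|/C-Ch^\beta\quad(\theta\in\Theta),\qquad|\bar U(\theta^*)|\leq Ch^\beta.$$

Let $V=\sup_\Theta|U-\bar U|$. Both $U(\theta)$ and $U'(\theta)$ have variance at most $C(\rho M)^{-2}\rho\int w^2\leq C/(\rho M\upsilon)$, where the integral is over the $2M$ squares. Since $V\leq|U-\bar U|(\theta^*)+\int_\Theta|U'-\bar U'|$, we obtain $EV^2\leq C/(\rho M\upsilon)$. Finally, $|U(\hat\theta)|\leq|U(\theta^*)|$ implies $|\bar U(\hat\theta)|\leq|\bar U(\theta^*)|+2V$. Hence $\sigma|\hat\theta-\theta^*|\leq C(h^\beta+V)$. \qed

\subsection{Proof of the Minimax Rate (Theorem~\ref{thm:main}): Upper Bound}
Every inequality for $R$ below holds with probability at least $1-\epsilon$. Only the best of the designs is needed for a given $N$ and $\rho$. Steps 1--3 assume $q\notin\{D,2D\}$.

\textit{Step 1:} Take $K$ and $\Lambda$ from Lemma~\ref{lem:matching}, with $\Lambda\geq KC_K$ so that Theorem~\ref{thm:upper} applies. Whenever $(h,s,d)$ satisfies the hypotheses of that lemma,
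\begin{equation}\label{eq:master}
R\leq\frac Cs\Big[h^\beta+\big(n\min\{1,d(h/s)^{c_1}\}\big)^{-1/2}\Big].
\end{equation}
For $d=1$, inequality \eqref{eq:master} holds, with a larger $C$, under the weaker condition
\begin{equation}\label{eq:feasible}
0<h\leq s\leq1,\qquad Nh^{c_2}s^{-c_1}\geq1.
\end{equation}
To see this, put $(h',s')=(\alpha h/\Lambda,\alpha s)$. Then $s'\geq\Lambda h'$, $N(s')^{-D}\geq\alpha^{-D}$ and $N(h')^{c_2}(s')^{-c_1}\geq\alpha^{-D}\Lambda^{-c_2}$. For a small constant $\alpha$, the lemma applies to $(h',s',1)$.

\textit{Step 2:} We make three choices with $d=1$, each satisfying \eqref{eq:feasible}. If $q\leq D$, take $s=1$ and $h=n^{-1/(2\beta)}$, which gives $R\leq Cn^{-1/2}$. From now on let $q>D$. The choice $s=h=n^{-1/(2\beta)}$ gives $R\leq Cr_3$. For the third choice, put
$$s(h)=\min\{1,(Nh^{c_2})^{1/c_1}\}.$$
The pair $(h,s(h))$ satisfies \eqref{eq:feasible} for every $h\leq1$. Under \eqref{eq:feasible} we have $n(h/s)^{c_1}\geq\rho h^D$, and $\rho h_\rho^D=h_\rho^{-2\beta}$. So $h=h_\rho$ gives $R\leq Ch_\rho^\beta/s(h_\rho)=Cr_2$.

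\textit{Step 3:} To obtain $r_1$, let $h=\max\{(nN)^{-1/(2\beta+c_1)},N^{-2/c_2}\}$, omitting the second entry if $c_2\leq0$. Then
$$N^2h^{c_2}\geq1,\qquad h\leq N^{-2/(2\beta+c_1)},\qquad(nNh^{c_1})^{-1/2}\leq h^\beta\leq r_1.$$
Suppose that $N\geq N_0$ for a large constant $N_0$. Then Lemma~\ref{lem:matching} applies with $s=1$ and $d=N$, after multiplying $h$ by $\Lambda^{1/c_2}$ if $c_2>0$, and \eqref{eq:master} gives $R\leq Cr_1$. If $N<N_0$, use $d=1$ and $s=s(h)\geq N_0^{-1/c_1}$. Then \eqref{eq:master} gives $R\leq CN_0^{1/c_1+1/2}r_1$.

\textit{Step 4:} Let $q\in\{D,2D\}$. Every $h$ chosen above is at least $n^{-C}$. The same steps therefore apply with $\alpha^{-1}$ and $N_0$ equal to large multiples of $\log(3n)$, and with $\omega\leq C\log(3n)$ in Lemma~\ref{lem:matching}. The bounds lose a power of $\log(3n)$. \qed

\subsection{Proof of the Minimax Rate (Theorem~\ref{thm:main}): Lower Bound}\label{app:lowerrate}
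Theorem~\ref{thm:lower} gives $R\geq n^{-1/2}/C$, which settles $q\leq D$. Let $q>D$. Let $r_1'$ be $r_1$ without the entry $n^{-1/2}$, and put $r'=\min\{r_1',r_2,r_3\}\leq1$. Since $r\leq\max\{n^{-1/2},r'\}$, Theorem~\ref{thm:lower} and Markov's inequality reduce the claim to
\begin{equation}\label{eq:goal}
E\,\Sigma^\tau\leq C(r')^{-\tau}
\end{equation}
for some $\tau\in(0,1]$, with an extra factor $\log(3n)$ in critical cases. We take $\tau=\min\{1,c_2/(2\beta)\}$ if $c_2>0$, and $\tau=1$ otherwise. The small power keeps rare, very close collisions from dominating the expectation.

Put $F_h(x)=\min\{h^{-\beta},(\rho h^Dx)^{1/2}\}$. For $0<a\leq1$ and $d\geq1$, put
$$J(a,d)=a\min\Big\{(nd)^{1/2},\ (nd\,a^{-c_1})^{\beta/(2\beta+c_1)},\ (Nd\,a^{-c_1})^{\beta/c_2}\Big\},$$
omitting the last entry if $c_2\leq0$. Note that $J(1,1)\leq J(1,N)\leq1/r_1'$. All sums below run over $\mathcal D$.

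\textit{Step 1:} Fix $a$ and $d$, and let $\nu(h)=Nd\,h^{c_2}a^{-c_1}$. We claim that nonnegative integer-valued variables $W_h$ with $EW_h\leq C\nu(h)$ satisfy
\begin{equation}\label{eq:sumh}
E\sum_{h\leq a}\{aF_h(W_h)\}^\tau\leq CJ(a,d)^\tau.
\end{equation}
Let $h_*\leq a$ solve $\nu(h_*)=1$ if $c_2>0$, and let $h_*=0$ otherwise. Write
$$\Phi(h)=F_h\{\nu(h)\}=\min\big\{h^{-\beta},\ (nd)^{1/2}(h/a)^{c_1/2}\big\}.$$
The three entries in the definition of $J$ are, in order, the increasing branch of $\Phi$ at $h=a$, the common value of the two branches where they cross, and the decreasing branch at $h=h_*$. Both branches are nonconstant powers of $h$, so
\begin{equation}\label{eq:Phi}
\sup_{h_*\leq h\leq a}a\Phi(h)\leq J(a,d),\qquad\sum_{h_*\leq h\leq a}\{a\Phi(h)\}^\tau\leq CJ(a,d)^\tau .
\end{equation}
For $h\geq h_*$, Jensen's inequality gives $EF_h(W_h)^\tau\leq C\Phi(h)^\tau$. For $h<h_*$, we use $F_h(W_h)^\tau\leq W_hF_h(1)^\tau$, which holds because $W_h$ is an integer. Here $\nu(h)=(h/h_*)^{c_2}$ and $F_h(1)\leq(h_*/h)^\beta\Phi(h_*)$, so
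$$EF_h(W_h)^\tau\leq C(h/h_*)^{c_2-\tau\beta}\,\Phi(h_*)^\tau.$$
These terms form a geometric series because $\tau\beta<c_2$. Together with \eqref{eq:Phi}, this proves \eqref{eq:sumh}.

\textit{Step 2:} We use $|B(h,a)|\leq N$ when $a<h$, and Lemma~\ref{lem:counts} when $a\geq h$. As $F_h$ is subadditive,
$$\Sigma\leq\sum_hh\min\{h^{-\beta},n^{1/2}\}+\sum_a\sum_{h\leq a}aF_h\{W(h,a)\}+2\sum_hF_h\{W_\infty(h)\}.$$
The terms of the first sum are at most $J(h,1)$, by \eqref{eq:Phi} with $a=h$ and $d=1$. Apply \eqref{eq:sumh} to the second sum with $d=1$, and to the third with $(a,d)=(1,N)$. Subadditivity of $x\mapsto x^\tau$ yields
\begin{equation}\label{eq:suma}
E\,\Sigma^\tau\leq C(r_1')^{-\tau}+C\sum_aJ(a,1)^\tau.
\end{equation}

\textit{Step 3:} The function $J(\cdot,1)$ is the minimum of power functions $J_1,J_2,J_3$ of $a$, with exponents
$$\gamma_1=1\ >\ \gamma_2=1-\frac{\beta c_1}{2\beta+c_1}\ >\ \gamma_3=1-\frac{\beta c_1}{c_2},$$
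where $J_3$ is absent if $c_2\leq0$. We show that $J(a,1)\leq1/r'$ on $(0,1]$.
\begin{itemize}
\item If $\gamma_2\leq0$, then $\min\{J_1,J_2\}$ is largest where the two cross. They cross at $a=n^{-1/(2\beta)}$, with value $1/r_3$.
\item If $\gamma_2>0$, and either $J_3$ is absent or $\gamma_3\geq0$, then $J(a,1)\leq J(1,1)\leq1/r_1'$.
\item If $J_3$ is present and $\gamma_2>0>\gamma_3$, then $J_2$ and $J_3$ cross at $a_\rho=(Nh_\rho^{c_2})^{1/c_1}$, with value $a_\rho h_\rho^{-\beta}$. When $a_\rho\leq1$, this value is $1/r_2$. When $a_\rho>1$, the function $J(\cdot,1)$ increases on $(0,1]$ and is again at most $1/r_1'$.
\end{itemize}
For noncritical parameters, none of the exponents is zero. The terms $J(a,1)^\tau$ then decay geometrically away from the maximizer, and \eqref{eq:suma} gives \eqref{eq:goal}. In any case, the terms with $a<n^{-1/2}$ have a bounded sum because $J(a,1)\leq an^{1/2}$, and at most $C\log(3n)$ terms remain. This covers the critical cases. \qed

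\subsection{Proof of Vanishing Information (Proposition~\ref{prop:zero})}
Section~\ref{app:lowerrate} shows that $\Sigma<\infty$ almost surely, so \eqref{eq:conv} holds. Taking $\nu=-m_h$ shows that the infimum is zero. Along a subsequence, $m_h(z_u)\to y_u$ for almost every $u$. The push-forward is therefore carried by the graph of a Borel function of $z$, which is a Lebesgue null set. \qed

\subsection{Proof of the Rates for Smooth Maps (Theorem~\ref{thm:smooth})}
Constants in this proof depend on the window and the maps.

\textit{Lower bound in (i):} By \ref{B1} and compactness, there is $t_0>0$ such that $|u-v|\leq C|z_u-z_v|$ whenever $|u-v|\leq t_0$. For a large constant $C_0$, such pairs contribute nothing to $B(h,a)$ when $a\geq C_0h$. By \ref{B2}, the submersion theorem and compactness, the pairs with $|u-v|\geq t_0$ and $|z_u-z_v|\leq2h$ can be covered by $Ch^{q-4}$ cubes of side $h$ in $\R^4$. So $|B(h,a)|\leq Ch^{q-2}$ for $a\geq C_0h$. The terms of $\Sigma_h$ with $a<C_0h$ total at most $C\min\{h^{-\beta},hn^{1/2}\}$. Since $h^2\leq h^{q-2}$,
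$$\Sigma\leq C\sum_h\min\{h^{-\beta},(nh^{q-2})^{1/2}\}\leq Cn^{\beta/(2\beta+q-2)},$$
and Theorem~\ref{thm:lower} applies.

\textit{Upper bound in (i):} If $q=3$, the double points near the given one form a regular curve $(u(t),v(t))$. Differentiating $z_{u(t)}=z_{v(t)}$ and using \ref{B1} shows that neither $u'$ nor $v'$ vanishes. If $q=4$, we use the given double point alone. In both cases, for small $h$ there are $M\geq h^{q-4}/C$ double points $(u_i,v_i)$ with $y_{u_i}-y_{v_i}\geq1/C$, such that the $2M$ squares of side $h$ centered at the $u_i$ and $v_i$ are disjoint and lie in $A$.

Put $x_i=z_{u_i}=z_{v_i}$. On the square with center $u_0$, let $w(u)=h^{-2}k\{(u-u_0)/h\}$, where $k$ is a bounded kernel on $[-\frac12,\frac12]^2$ that reproduces the value at zero of every polynomial of degree at most $\ell$. The $\beta$-H\"older norm of $b\circ z$ on $A$ is at most $C\|b\|_\beta$, so this is a matched design with $\sigma=1/C$. Theorem~\ref{thm:upper} gives $R\leq C\{h^\beta+(nh^{q-2})^{-1/2}\}$. Take $h=n^{-1/(2\beta+q-2)}$.

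\textit{Proof of (ii):} A map on $\R^4$ cannot have rank $q\geq5$, so \ref{B2} rules out double points. Thus $z$ embeds a neighborhood of $A$, and $y=f\circ z$ on $A$ for a smooth, compactly supported $f$. For a small constant $\Delta$, the parameters $(\theta_0,0)$ and $(\theta_0+\Delta,-\Delta f)$ belong to the model and give the same intensity. Hence $R\geq\Delta/2$. \qed

\section{Proof of Auxiliary Lemmas}\label{app:aux}
Assumption~\ref{ass:rough} holds throughout this section. An \emph{$h$-square} is a square of side $\delta=h^{1/H}$, and so of area $h^D$. The symbol $\asymp$ now denotes equality up to constant factors.

\subsection{Independent Shifts}
Part (iii) of the next lemma is the strong local nondeterminism of \citet{pitt}. Part (ii) is a version for many squares at once, and it removes any need for mixing conditions.

\begin{lemma}\label{lem:gauss}
Let $G$ be $\xi$ or a coordinate of $z$.
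\begin{enumerate}[label=(\roman*)]
\item $E(G_u-G_v)^2\leq C\min\{1,|u-v|^{2H}\}$. For a square $Q$ of side $t\leq3$ and any $k\geq1$, $E(\osc_QG)^k\leq C_kt^{kH}$.
\item Let $S_1,\ldots,S_m$ be squares of side $t\leq1$ at mutual distance at least $t$. Then $G$ has the law of $G'+\kappa_0t^H\sum_i\zeta_i\phi_i$, where $\kappa_0>0$ is a constant and the $\zeta_i$ are independent standard normal variables, independent of the centered Gaussian field $G'$. The function $\phi_i$ equals one on $S_i$ and vanishes at distance $t$ or more from the center of $S_i$.
\item For $t\leq1$, the conditional density of $G_u$ given $\{G_v:|v-u|\geq t\}$ is at most $Ct^{-H}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The upper bound on the spectral density gives the first claim in (i). The second follows from Gaussian moments and Kolmogorov's continuity criterion, applied to the field rescaled to a unit square.

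For (ii), let the $\phi_i$ be translates of one smooth bump dilated by $t$. Their supports do not overlap. Let $\pi$ be a finitely supported signed measure, and put $a_i=\int\phi_i\,\dd\pi$ and $\phi=\sum_ia_i\phi_i$. Write $\|\cdot\|_{(k)}$ for the $L^2$ Sobolev norm of order $k$. Then $\|\phi\|_{(0)}^2\leq Ct^2\sum_ia_i^2$ and $\|\phi\|_{(2)}^2\leq Ct^{-2}\sum_ia_i^2$, so by interpolation
$$\|\phi\|_{(1+H)}^2\leq\|\phi\|_{(0)}^{1-H}\|\phi\|_{(2)}^{1+H}\leq Ct^{-2H}\sum_ia_i^2.$$
The Cauchy--Schwarz inequality in the Fourier domain and the lower bound on the spectral density give
$$\Big(\sum_ia_i^2\Big)^2=\Big(\int\phi\,\dd\pi\Big)^2\leq C\|\phi\|^2_{(1+H)}\,\var\Big(\int G\,\dd\pi\Big).$$
Hence $\kappa_0^2t^{2H}\sum_ia_i^2\leq\var(\int G\,\dd\pi)$ for a constant $\kappa_0>0$. This says that $\mathrm{cov}(G_u,G_v)-\kappa_0^2t^{2H}\sum_i\phi_i(u)\phi_i(v)$ is a covariance function, and we take it as that of $G'$.

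Part (iii) follows from (ii) with one square centered at $u$, by conditioning on $G'$.
\end{proof}

\noindent We apply (ii) to each coordinate of $z$ and write $z=z'+\kappa_0t^H\sum_i\zeta_i\phi_i$, with $\zeta_i\in\R^q$ and with $\xi$ independent of $(z',\zeta)$. Our conclusions concern only the law of $(y,z)$, so nothing is lost by using this representation.

\subsection{Number of Collisions}
Cover $A$ by a grid of at most $CNh^{-D}$ $h$-squares. Let $W_\infty(h)$ count the squares containing some $u\in A$ for which there is $v\in A$ with $|u-v|>1$ and $|z_u-z_v|\leq2h$. Let $W(h,a)$ count the squares containing some $u\in A$ for which there is $v\in A$ with $|u-v|\leq1$, $|z_u-z_v|\leq2h$ and $|y_u-y_v|>a$.

\begin{lemma}\label{lem:counts}
Let $q>D$ and $h\leq a\leq1$. Then $|B(h,a)|\leq h^D\{W(h,a)+W_\infty(h)\}$, and
$$EW(h,a)\leq CNh^{c_2}a^{-c_1},\qquad EW_\infty(h)\leq CN^2h^{c_2}.$$
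\end{lemma}

\begin{proof}
The first claim is immediate. Let $Q,Q'$ be grid squares whose centers are $j\delta$ apart, $j\geq0$, and put $t=\min\{1,(1+j)\delta\}/4$. We claim that
\begin{equation}\label{eq:hit}
\pr\big[\mathrm{dist}\{z(Q),z(Q')\}\leq2h\big]\leq C(h/t^H)^q.
\end{equation}
This is trivial if $t<\delta$. Otherwise, apply Lemma~\ref{lem:gauss}(ii) to the square of side $t$ concentric with $Q$. The bump equals one on $Q$ and zero on $Q'$, so $\osc_Qz$ and $\osc_{Q'}z$ are functions of $z'$. Given $z'$, the probability is at most $Ct^{-Hq}(2h+\osc_Qz+\osc_{Q'}z)^q$. Taking expectations and using Lemma~\ref{lem:gauss}(i) proves \eqref{eq:hit}.

The pairs of squares relevant to $W_\infty(h)$ have $t=1/4$. There are at most $CN^2h^{-2D}$ of them, so $EW_\infty(h)\leq CN^2h^{q-2D}$.

The bound for $W(h,a)$ is trivial when $a/h$ is below any fixed constant. When $a/h$ is large, the conditions $|z_u-z_v|\leq2h$ and $|y_u-y_v|>a$ force $|\xi_u-\xi_v|\geq a/C$, because $\varphi$ is Lipschitz. The relevant pairs of squares lie in a square of side $(1+j)\delta\leq3$. By \eqref{eq:hit}, the independence of $\xi$ and $z$, and Lemma~\ref{lem:gauss}(i) with $k=q$,
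$$EW(h,a)\leq CNh^{-D}\sum_{j\geq0}(1+j)^{1-Hq}\min\big\{1,(1+j)^{Hq}(h/a)^q\big\}.$$
Split the sum at $1+j=(a/h)^{1/H}$. Since $Hq>2$, each part is at most $C(h/a)^{c_1}$.
\end{proof}

\subsection{Regular Squares}
Let $p(x)$ be the vector of monomials of degree at most $\ell$ in $x\in\R^q$. For an $h$-square $Q$ with center $u_Q$, put
$$P_Q(x)=p\Big(\frac{x-z_{u_Q}}h\Big),\qquad\Gamma_Q=h^{-D}\int_QP_Q(z_u)P_Q(z_u)^\top\dd u.$$
Call $Q$ \emph{$K_0$-regular} if $\osc_Qz\leq K_0h$ and $\lambda_{\min}(\Gamma_Q)\geq1/K_0$. Adding a constant to $z$ on $Q$ does not affect this property.

\begin{lemma}\label{lem:regular}
(i) As $K_0\to\infty$, the probability that an $h$-square is not $K_0$-regular tends to zero, uniformly in $h\leq1$. (ii) If $Q$ is $K_0$-regular and $|x-z_{u_Q}|\leq h$, then
$$w(u)=h^{-D}P_Q(x)^\top\Gamma_Q^{-1}P_Q(z_u)$$
satisfies \ref{M1} on $Q$ with $x_i=x$ and a constant depending only on $K_0,q$ and $\beta$.
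\end{lemma}

\begin{proof}
For (i), Lemma~\ref{lem:gauss}(i) controls the oscillation. It also shows that the fields $Z_h(v)=(z_{u_Q+\delta v}-z_{u_Q})/h$, $v\in[-\frac12,\frac12]^2$, form a tight family in the space of continuous functions. The matrix $\Gamma_Q=\int p(Z_h)p(Z_h)^\top$ is a continuous function of $Z_h$. If (i) failed, the portmanteau theorem would give a weak limit point $Z$ for which $\int p(Z)p(Z)^\top$ is singular with positive probability.

Fix distinct nonzero points $v_1,\ldots,v_k$ of the unit square, where $k$ is the length of $p$. By successive use of Lemma~\ref{lem:gauss}(iii), the vector $(Z_h(v_1),\ldots,Z_h(v_k))$ has a density bounded uniformly in $h$. So the corresponding vector for $Z$ has a density. The determinant $\det[p(x_1),\ldots,p(x_k)]$ is a nonzero polynomial, and hence the vectors $p\{Z(v_i)\}$ almost surely span $\R^k$. As $Z$ is continuous, $\int p(Z)p(Z)^\top$ is almost surely nonsingular. This contradiction proves (i).

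For (ii), regularity gives $|w|\leq Ch^{-D}$. Also $\int_Qw(u)P_Q(z_u)\,\dd u=P_Q(x)$, so $w$ reproduces the value at $x$ of every polynomial of degree at most $\ell$. On $z(Q)$, the function $b$ differs from its Taylor polynomial at $x$ by at most $C\|b\|_\beta h^\beta$.
\end{proof}

\subsection{Existence of Matched Designs}
Let $\omega=1+\log(1/h)$ if $q\in\{D,2D\}$, and let $\omega=1$ otherwise.

\begin{lemma}\label{lem:matching}
For every $\epsilon>0$ there is a constant $K$ such that the following holds for all sufficiently large $\Lambda$. Let $0<h\leq s\leq1$, and let either $d=1$, or $d=N$ and $s=1$. Suppose that
$$s\geq\Lambda h,\qquad Ns^{-D}\geq\Lambda,\qquad Nd\,h^{c_2}s^{-c_1}\geq\Lambda\omega.$$
Then, with probability at least $1-\epsilon$, there is a matched design of $h$-squares with resolution $h$, contrast $s/K$ and constant $K$, such that
$$M\upsilon\geq\frac{N}{\Lambda\omega}\min\{1,\ d(h/s)^{c_1}\}.$$
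\end{lemma}

\begin{proof}
Step 1 defines a graph of collisions. Steps 2 and 3 show that it has many edges, Step 4 selects disjoint edges, and Step 5 supplies the contrast in $y$. Each of Steps 2--5 fails with probability at most $\epsilon/4$. Constants $C$ may depend on $\epsilon$ but not on $\Lambda$.

\textit{Step 1:} Put $t=s^{1/H}/4$. The \emph{blocks} are the squares of side $t$ in $A$ whose lower left corners lie in $2t\mathbb Z^2$. Their number is of order $Ns^{-D}$. In each block, place a square array of $m\asymp(s/h)^D$ adjacent $h$-squares. If $d=1$, let $\mathcal E$ be a maximal family of disjoint pairs of horizontally neighboring blocks. Otherwise, let $\mathcal E$ contain all pairs of distinct blocks. In both cases $|\mathcal E|\asymp Nd\,s^{-D}$, and each block belongs to at most $Cd$ pairs. Put
$$\mu=m^2(h/s)^q\asymp(h/s)^{c_2},\qquad\text{so that}\qquad|\mathcal E|\mu\asymp Nd\,h^{c_2}s^{-c_1}.$$
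By Lemma~\ref{lem:gauss}(ii), we may write $z=z'+\kappa_0t^H\zeta_i$ on block $i$.

We identify $h$-squares with their centers. A \emph{candidate} is a pair $\{u,v\}$ of $h$-squares whose blocks form a pair in $\mathcal E$. It is \emph{eligible} if both squares are $K_0$-regular and $|z'_u-z'_v|\leq K_0s$. Eligibility depends only on $z'$. An \emph{edge} is an eligible candidate with $|z_u-z_v|\leq h$. Let $Z_{ij}$ be the number of edges between blocks $i$ and $j$, and let $Z$ be the total number of edges.

\textit{Step 2:} Every candidate has $E|z'_u-z'_v|^2\leq Cs^2$. By this and Lemma~\ref{lem:regular}(i), we can fix $K_0$ so that each candidate is eligible with probability at least $1-\epsilon/8$. By Markov's inequality, at least half of the candidates are eligible, except with probability $\epsilon/4$. Given $z'$, the difference $z_u-z_v$ is Gaussian with mean $z_u'-z_v'$ and independent coordinates of standard deviation of order $s$. An eligible candidate is therefore an edge with conditional probability at least $(h/s)^q/C$. Outside the exceptional event,
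\begin{equation}\label{eq:first}
E(Z\mid z')\geq|\mathcal E|\mu/C.
\end{equation}

\textit{Step 3:} Let $u,u'$ lie in one block and $v,v'$ in another, and let $k\delta=\max\{|u-u'|,|v-v'|\}$. We claim that
\begin{equation}\label{eq:two}
\pr\big(\{u,v\}\text{ and }\{u',v'\}\text{ are edges}\big)\leq C(h/s)^q(1+k)^{-Hq}.
\end{equation}
The event implies both $|z_u-z_v|\leq h$ and $|z_u-z_{u'}-z_v+z_{v'}|\leq2h$. The first inequality has conditional probability at most $C(h/s)^q$ given $z'$, and the second depends only on $z'$. If $k\geq1$ and, say, $|u-u'|=k\delta$, then $u'$ is at distance at least $k\delta$ from the other three points, because $k\delta\leq t$. Lemma~\ref{lem:gauss}(iii) bounds the probability of the second inequality by $Ck^{-Hq}$. This proves \eqref{eq:two}.

Summing \eqref{eq:two}, and treating $Hq>4$, $Hq=4$ and $Hq<4$ separately, we get
$$EZ_{ij}^2\leq C\mu\sum_{0\leq k\leq\sqrt m}(1+k)^{3-Hq}\leq C\mu(\omega+\mu).$$
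Here we used $m^{(4-Hq)/2}\asymp\mu$. For $j\neq j'$, conditioning on $z'$ and $\zeta_i$ gives $E(Z_{ij}Z_{ij'}\mid z')\leq C\mu^2$. Counts for disjoint pairs of blocks are independent given $z'$. Hence
$$\frac{E\,\var(Z\mid z')}{(|\mathcal E|\mu)^2}\leq C\Big(\frac{\omega}{|\mathcal E|\mu}+\frac d{|\mathcal E|}\Big)\leq\frac C\Lambda.$$
For large $\Lambda$, Chebyshev's inequality and \eqref{eq:first} give $Z\geq|\mathcal E|\mu/C$, except with a further probability $\epsilon/4$.

\textit{Step 4:} Let $Z^*$ count the ordered pairs of edges that share a square, including identical pairs. Consider two candidates $\{u,v\}$ and $\{u,v'\}$. If $v'$ lies in the block of $v$, we use \eqref{eq:two} with $u'=u$. For each of the at most $Cdm$ other choices of $v'$, both are edges with probability at most $C(h/s)^{2q}$. Thus
$$EZ^*\leq C|\mathcal E|\mu\Big\{\sum_{0\leq k\leq\sqrt m}(1+k)^{1-Hq}+dm(h/s)^q\Big\}\leq C|\mathcal E|\mu\big\{\omega+d(h/s)^{c_1}\big\}.$$
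By Markov's inequality, $Z^*$ obeys the same bound with a larger $C$, except with probability $\epsilon/4$. Tur\'an's theorem states that a graph with $Z$ vertices and average degree $\bar k$ has an independent set of size at least $Z/(1+\bar k)$. Apply it to the graph whose vertices are our edges, two being adjacent when they share a square. This gives $M_0\geq Z^2/Z^*$ pairwise disjoint edges. Since $|\mathcal E|\mu h^D\asymp Nd(h/s)^{c_1}$,
$$M_0h^D\geq\frac{Nd(h/s)^{c_1}}{C\{\omega+d(h/s)^{c_1}\}}\geq\frac N{C\omega}\min\{1,d(h/s)^{c_1}\}.$$
By Lemma~\ref{lem:regular}(ii), each selected edge $\{u,v\}$ satisfies \ref{M1} with $x_i=z_u$, once $K$ is large.

\textit{Step 5:} The selected edges are determined by $(z',\zeta)$, which is independent of $\xi$. Condition on $(z',\zeta)$ and fix a selected edge $\{u,v\}$. On each of its squares, $\osc\,y\leq C(\osc\,\xi+K_0h)$. By Lemma~\ref{lem:gauss}(i), this exceeds $Kh$ with probability at most $C/K$.

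Now condition on $\xi_v$ as well. By Lemma~\ref{lem:gauss}(iii), $\xi_u$ has a density bounded by $C/s$. By \ref{A2}, the values $\xi_u\in[-K_1,K_1]$ for which $|y_u-y_v|<s/K$ form a set of length at most $C(K_1)s/K$. So
$$\pr\big(|y_u-y_v|<s/K\mid z',\zeta\big)\leq\pr(|\xi_0|>K_1)+C(K_1)/K.$$
Choose $K_1$, and then $K$, so that each selected edge, suitably ordered, satisfies \ref{M2} with $\sigma=s/K$ with conditional probability at least $1-\epsilon/8$. By Markov's inequality, at least $M_0/2$ of them do so, except with probability $\epsilon/4$. These edges form the required design.
\end{proof}

\end{document}
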